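# The Largest Sum-Rate Gain from Binning in Groupcasting over the Broadcast Channel Is a Factor $K^{1/2+o(1)}$

Claude

*Autonomous unpublished manuscript*

**Abstract.** Romero and Varanasi gave two single-letter inner bounds for groupcasting over the $K$-receiver discrete memoryless broadcast channel. The first uses rate-splitting and superposition coding, and the second adds binning. We show that the largest ratio of their sum rates, over all finite channels and message sets, is $K^{1/2+o(1)}$. The lower bound is attained by deterministic channels with large alphabets in which each receiver wants at most one message. It holds against every choice of auxiliary random variables, message index superset, superposition order and rate split. The upper bound is $O(\sqrt K\log K)$. On deterministic channels it also bounds the ratio of the sum capacity to the sum rate of the first bound, so on those channels no coding scheme improves the exponent.

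## I. Introduction

A broadcast transmitter knows all the interference that it creates. It can ask its receivers to decode some of that interference, or it can choose its codewords jointly so that they fit together. The first idea leads to rate-splitting and superposition coding, and the second leads to binning.

Romero and Varanasi [1] developed both ideas for *groupcasting*, in which each message is intended for an arbitrary group of receivers. Their first inner bound allows any superposition order and a codebook for every subset of the receivers. Their second allows the auxiliary random variables to have any joint distribution, at the price of binning. We ask how large an improvement this can bring.

For two receivers, the comparison goes back to the region of Cover [2] and van der Meulen [3], studied by Hajek and Pursley [4], and to its enlargement by Marton [5]. Li and El Gamal [6] showed that two private-message auxiliaries can be made independent at an additive logarithmic cost. For several groupcasting problems on combination networks, superposition coding achieves capacity without binning [1], [7]. Binning is not always optimal either, as shown in [8] for three receivers and in [9] for two. These results do not determine how the gain from binning grows with the number of receivers under general message sets.

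Here, we determine the exponent of the largest gain in sum rate. We first construct a deterministic channel with $K^{1/2-o(1)}$ disjoint groups. Binning serves all the groups at once, each within a factor $K^{o(1)}$ of what a receiver could get alone. Without binning, all the groups together get at most $K^{o(1)}$ times that single-receiver rate. We then show that no channel and no message set allow a gain above $O(\sqrt K\log K)$.

The channel has several modes, and codewords decoded in one mode cancel the interference in the next. This is in the spirit of ergodic interference alignment [10] and of the multiphase scheme of Maddah-Ali and Tse [11].

The main difficulty is the converse. Each receiver may decode a different collection of codebooks, and such side information can be combined with zero-forcing, as in multi-server coded caching [12]. We control it with a *grid lemma*. If an input is generated from independent random variables, then partial views that leave it uncertain cannot, between them, predict many random functions of it. The proof combines the union bound for list recovery of random codes (cf. [13]) with a recursive use of the strong functional representation lemma of [6].

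## II. Preliminaries

### A. The Discrete Memoryless Broadcast Channel

The discrete memoryless broadcast channel (DM BC) has an input $X$ and outputs $Y_1,\dots,Y_K$, all with finite alphabets. It is *deterministic* if each $Y_j$ is a function of $X$. The message index set $\mathsf E$ is a collection of nonempty subsets of $[1{:}K]$. The message indexed by $S\in\mathsf E$ has rate $R_S$ and is wanted by every receiver in $S$.

### B. Notation

Information is measured in nats. We write $R(\mathsf B)=\sum_{S\in\mathsf B}R_S$ and $U_{\mathsf B}=(U_S:S\in\mathsf B)$. The total rate wanted by a set $J$ of receivers is
$$R[J]=\sum_{S\in\mathsf E:\,S\cap J\ne\emptyset}R_S .$$

Let $\mathsf F\supseteq\mathsf E$ be a collection of subsets of $[1{:}K]$. A *superposition order* on $\mathsf F$ is a partial order in which $S\le S'$ implies $S\subseteq S'$. Up-sets and down-sets refer to this order, and $U_{>S}=(U_{S'}:S'>S)$. The sets $\mathsf W_j=\{S\in\mathsf F:j\in S\}$ and $\mathsf W_J=\bigcup_{j\in J}\mathsf W_j$ are up-sets.

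Rate-splitting divides each $R_S$ into nonnegative parts and assigns them to supersets of $S$ in $\mathsf F$. The total assigned to $S'$ is its *reconstructed rate* $\hat R_{S'}$. Thus $\hat R(\mathsf F)=R(\mathsf E)$ and $\hat R(\mathsf W_J)\ge R[J]$.

### C. The Two Inner Bounds

Both bounds are unions over $\mathsf F$, its order, the rate split and finite auxiliary random variables. In both, $X$ is a function of the auxiliaries.

The *superposition region* [1, Theorem 1] requires the law of $(Q,U_{\mathsf F})$ to factor as $p(Q)\prod_Sp(U_S\mid U_{>S},Q)$. It also requires
$$\hat R(\mathsf B)\le I(U_{\mathsf B};Y_j\mid U_{\mathsf W_j\setminus\mathsf B},Q)\tag{1}$$
for every $j$ and every down-set $\mathsf B$ of $\mathsf W_j$.

The *binning region* [1, Theorem 3] allows any law of $U_{\mathsf F}$. It requires rates $\tilde R_S\ge\hat R_S$ such that
$$\tilde R(\mathsf G)-\hat R(\mathsf G)\ge\gamma(\mathsf G):=\sum_{S\in\mathsf G}H(U_S\mid U_{>S})-H(U_{\mathsf G})\tag{2}$$
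for every up-set $\mathsf G$, and
$$\tilde R(\mathsf B)\le I(U_{\mathsf B};Y_j\mid U_{\mathsf W_j\setminus\mathsf B})\tag{3}$$
for every $j$ and every down-set $\mathsf B$ of $\mathsf W_j$.

Let $\Sigma_{\rm sup}$, $\Sigma_{\rm bin}$ and $\Sigma_{\rm cap}$ be the suprema of $R(\mathsf E)$ over these two regions and over the capacity region.

We may let $X$ be a random function of the auxiliaries in the first bound, and also in the second when $[1{:}K]$ is the greatest element of $\mathsf F$. To see this, write $X$ as a function of the auxiliaries and an independent finite variable, and append that variable to $Q$ or to $U_{[1:K]}$. This leaves $\gamma$ unchanged and cannot reduce the right sides of (1) and (3).

## III. A Channel with a Polynomial Gain from Binning

**Theorem 1.** *Let $\omega=\sqrt{\ln K\,\ln\ln K}$. There is an absolute constant $C$ with the following property. For every sufficiently large $K$, there are a deterministic $K$-receiver BC, a message index set of pairwise disjoint groups, and a prime $q$ such that*
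$$\Sigma_{\rm sup}\le e^{C\omega}\ln q,\qquad \sqrt K\,e^{-C\omega}\ln q\le\Sigma_{\rm bin},\qquad \Sigma_{\rm cap}\le C\sqrt K(\ln K)^2\ln q .$$

The proof occupies this section. We fix $K$ first, and $o(\cdot)$ refers to $q\to\infty$, uniformly over all choices of auxiliary random variables.

### A. The Channel

Set
$$L=\Big\lceil\sqrt{\ln K/\ln\ln K}\Big\rceil,\quad b=\big\lfloor (K-1)^{1/(2L)}\big\rfloor,\quad N=b^L,$$
$$m=\lceil\log_2N^2\rceil+3,\quad d=m(3m+4),\quad \nu=d+1 .$$
Then $N^2<K$ and $N\ge\sqrt K e^{-O(\omega)}$. Both $b$ and $m^L$ are $e^{O(\omega)}$.

*Receivers.* Arrange $N^2$ of the receivers in a square, with receiver $(c,g)$ in row $c$ and column $g$. There is one message for each column. The remaining receivers want nothing and have constant outputs.

For $0\le i\le L$, divide each row into $b^i$ equal intervals, called the *cells of level $i$*. A cell of level $i\ge1$ lies in one cell of level $i-1$, its *parent*. The cells of level $L$ are single receivers.

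*Links.* There are $n_i$ *links* of level $i$, where
$$n_L=N,\qquad D_i=(3m+1)n_i,\qquad \Lambda_i=D_i+(\nu+2)mN,\qquad n_{i-1}=2\Lambda_i .$$
Since $n_{i-1}=O(m^3)n_i$, we have
$$\Lambda:=\max_i\Lambda_i\le Ne^{O(\omega)} .\tag{4}$$

Each cell $a$ is attached to a nonempty set $\Gamma(a)$ of at most $m$ links of its own level. At level $L$, receiver $(c,g)$ is attached to link $g$ alone. At the other levels we require the following expansion property.

**(E)** For $1\le i\le L$, any set of at most $\Lambda_i$ links of level $i-1$ contains $\Gamma(a)$ for at most $\Lambda_i$ cells $a$.

To obtain (E), let each cell choose $m$ links independently and uniformly. A fixed set of $\Lambda_i$ links contains all the choices of at least $\Lambda_i$ cells with probability at most $(N^22^{-m})^{\Lambda_i}\le8^{-\Lambda_i}$. There are at most $4^{\Lambda_i}$ such sets, so a suitable choice exists.

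*Inputs and outputs.* The input alphabet is the disjoint union of the sets $\mathcal X_i=\mathbb F_q^{D_i}$, $0\le i\le L$. An input $x\in\mathcal X_i$ has *mode* $i$. It consists of one vector $x_k\in\mathbb F_q^{3m+1}$ for each link $k$ of level $i$.

Choose the following tables independently and uniformly at random:

- a map $f_k:\mathcal X_i\to\mathbb F_q^3$ for each link $k$ of level $i-1$, $1\le i\le L$;
- a map $s_a:\mathcal X_i\to\mathbb F_q^d$ for each cell $a$ of level $i$, $0\le i\le L$.

For a cell $a$ of level $i$ with parent $a'$, and for $x\in\mathcal X_i$, let
$$T_a(x)=\big((x_k)_{k\in\Gamma(a)},\ (f_k(x))_{k\in\Gamma(a')}\big),$$
padded with zeros to lie in $\mathbb F_q^d$. The second part is absent when $i=0$. On input $x\in\mathcal X_i$, every receiver in the level-$i$ cell $a$ observes
$$\big(i,\ s_a(x),\ \langle s_a(x),T_a(x)\rangle\big)\in\{i\}\times\mathbb F_q^{\nu}.\tag{5}$$

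We will show that the tables have all the required properties with probability $1-o(1)$. Fixing a large prime $q$ and such tables gives a deterministic channel.

Each output takes at most $(L+1)q^\nu$ values and there are $N$ messages. This gives the bound on $\Sigma_{\rm cap}$.

### B. The Rate with Binning

The scheme gives a codebook to each link. Only the links of level $L$ carry messages. A codeword of level $i$ is seen in mode $i$, and binning makes it agree with the interference $f_k(X)$ in mode $i+1$.

Let $p_i=p_0(12m)^{-i}$ for $0\le i\le L+1$, with $p_0$ chosen so that $p_0+\dots+p_L=1$. Then $p_0\ge1/2$. Let the mode $M$ equal $i\le L$ with probability $p_i$, and let $X$ be uniform on $\mathcal X_M$. For a link $k$ of level $i$, define
$$A_k=\begin{cases}X_k&\text{if }M=i,\\ f_k(X)&\text{if }M=i+1,\\ \text{a constant}&\text{otherwise,}\end{cases}\qquad\qquad \rho_k=3p_{i+1}\ln q .$$

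Let $S(k)$ be the union of the cells attached to $k$, and ignore links for which it is empty. Let $\mathsf F$ consist of the sets $S(k)$ and the set $[1{:}K]$, which differs from them because $N^2<K$. Make $[1{:}K]$ the greatest element, and make the other sets incomparable. Put
$$U_{[1:K]}=M,\quad \tilde R_{[1:K]}=0,\qquad U_S=(A_k:S(k)=S),\quad \tilde R_S=\sum_{k:S(k)=S}\rho_k .$$
Give every message the rate $3p_{L+1}\ln q$, and use no rate-splitting.

*The binning constraints.* A nonempty up-set $\mathsf G$ contains $[1{:}K]$. Given $M=i$, the variables $A_k$ of level $i$ are independent, those of level $i-1$ have entropy at most $3\ln q$ each, and the rest are constant. Hence $\gamma(\mathsf G)$ is at most the sum of $\rho_k$ over the links of level less than $L$ with $S(k)\in\mathsf G$. This sum equals $\tilde R(\mathsf G)-\hat R(\mathsf G)$, so (2) holds.

*The decoding constraints.* Fix a cell $a$ of level $i$, a link $k\in\Gamma(a)$ and a receiver $j\in a$. Condition on $M=i$, and let $T^{-k}$ be $T_a(X)$ with $X_k$ deleted. We claim that, with probability $1-o(1)$ over the tables,
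$$I(T_a(X);Y_j\mid T^{-k},M=i)\ge\tfrac12\ln q .\tag{6}$$

Let $X'$ be a conditionally independent copy of $X$ given $T^{-k}$, and let $Y_j'$ be the output that it produces. For large $K$,
$$\Pr(X=X')\le q^{d-D_i}\le q^{-\nu}.$$
Also $\Pr(X_k=X'_k)\le1/q$. Indeed, $X_k$ is uniform on $q^{3m+1}$ values and independent of the other coordinates, while the $f$-part of $T^{-k}$ takes at most $q^{3m}$ values.

The law of $(X,X')$ does not depend on $s_a$. Average over $s_a$, and separate three cases: equal inputs, distinct inputs with equal $T_a$, and distinct values of $T_a$. This gives
$$\mathbb E_{s_a}\Pr(Y_j=Y_j')\le q^{-\nu}+q^{-1}q^{-d}+q^{-d-1}=3q^{-\nu}.$$
By Markov's inequality, the collision probability is at most $q^{-\nu+1/2}$ with probability $1-o(1)$. In that case $H(Y_j\mid T^{-k})\ge(\nu-\frac12)\ln q$. Since $H(Y_j\mid T_a(X))\le d\ln q$, claim (6) follows.

Now take a nonempty $\mathsf B\subseteq\mathsf W_j\setminus\{[1{:}K]\}$. Among the links with $S(k)\in\mathsf B$, choose $k$ of the smallest level, say $i$. Receiver $j$ has at most $m$ links at each level, so
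$$\tilde R(\mathsf B)\le 6m\,p_{i+1}\ln q=\tfrac12p_i\ln q .$$
Let $a$ be the level-$i$ cell containing $j$. Given $M=i$, the variable $U_{\mathsf W_j}$ is equivalent to $T_a(X)$, and $U_{\mathsf W_j\setminus\mathsf B}$ is a function of $T^{-k}$. By (6), the right side of (3) is at least $\frac12p_i\ln q$.

The only other nonempty down-set is $\mathsf W_j$. Its constraint follows because $\tilde R_{[1:K]}=0$. We conclude that
$$\Sigma_{\rm bin}\ge3Np_{L+1}\ln q\ge N(12m)^{-L-1}\ln q\ge\sqrt K e^{-O(\omega)}\ln q .$$

### C. The Rate without Binning

For a discrete variable $A$, let $\imath(A\mid V)=-\log_q p(A\mid V)$. This is a nonnegative random variable. The converse rests on the following lemma.

**Lemma 1 (Grid Lemma).** *Fix positive integers $n,D,\nu$, a finite set $\mathcal K$, a map $c:\mathcal K\to[1{:}n]$, and positive numbers $(\delta_k:k\in\mathcal K)$ with*
$$\sum_k\delta_k>D+(\nu+2)\,n\lceil\log_2n\rceil .\tag{7}$$
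*Let $\mathcal X^\circ$ have $q^D$ elements. For each $k$, let $\mathcal A_k$ be a finite set, and let $\mathcal T_k$ be a family of at most $2^{q^\nu}$ sets $\tau\subseteq\mathcal X^\circ\times\mathcal A_k$, called tests. Assume that each of these tests satisfies*
$$|\{y:(x,y)\in\tau\}|\le2q^{-\delta_k}|\mathcal A_k|\quad\text{for every }x .$$
*Then independent uniformly random maps $\phi_k:\mathcal X^\circ\to\mathcal A_k$ have the following property with probability $1-o(1)$, uniformly in the families $\mathcal T_k$.*

*Let $Z$ be any finite family of independent variables uniform on $\mathbb R/\mathbb Z$, and let $V_1,\dots,V_n$ be subfamilies. Let $X$ be a finite-valued function of $Z$, and let $\tau_k\in\mathcal T_k$ be a function of $V_{c(k)}$. Then the event*
$$\Omega=\big\{X\in\mathcal X^\circ,\ \ \imath(X\mid V_c)\ge\nu+3\ \text{for all }c,\ \ (X,\phi_k(X))\in\tau_k\ \text{for all }k\big\}$$
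*has probability at most $1/\ln q$.*

*Proof.* See Appendix A. ∎

Fix any point of the superposition region, with any $\mathsf F$, order and auxiliaries. We bound its sum rate in four steps.

*Step 1: one inequality for each row.* Let $\mathsf G_{c,g}=\mathsf W_{(c,1)}\cup\dots\cup\mathsf W_{(c,g)}$, with $\mathsf G_{c,0}=\emptyset$. For $j=(c,g)$, the set $\mathsf B=\mathsf W_j\setminus\mathsf G_{c,g-1}$ is a down-set of $\mathsf W_j$. By the factorization, $U_{\mathsf B}$ is independent of $U_{\mathsf G_{c,g-1}}$ given $(U_{\mathsf W_j\setminus\mathsf B},Q)$. So (1) implies
$$\hat R(\mathsf B)\le H(Y_j\mid U_{\mathsf G_{c,g-1}},Q)-H(Y_j\mid U_{\mathsf G_{c,g}},Q).$$
Every set with positive reconstructed rate contains a column, and therefore belongs to $\mathsf G_{c,N}$. Thus the left sides sum to $R(\mathsf E)$ along each row. Sum over all rows, and fix the value of $Q$ that maximizes the right side.

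Generate each $U_S$ from $U_{>S}$ and an independent variable $Z_S$ that is uniform on $\mathbb R/\mathbb Z$. For an up-set $\mathsf G$, the law of $X$ given $Z_{\mathsf G}$ equals its law given $U_{\mathsf G}$. With $V_{c,g}=Z_{\mathsf G_{c,g}}$, we obtain
$$N R(\mathsf E)\le\mathbb E[\Xi]\ln q,\qquad \Xi=\sum_{c,g}\Big[\imath(Y_{c,g}\mid V_{c,g-1})-\imath(Y_{c,g}\mid V_{c,g})\Big].\tag{8}$$

*Step 2: reduction to early cells.* For the cell $a=\{(c,g):g_0\le g\le g_1\}$, write $Y_a=Y_{c,g_0}$, $V_a^-=V_{c,g_0-1}$ and $V_a^+=V_{c,g_1}$. Put
$$\xi_a=\imath(Y_a\mid V_a^-)-\imath(Y_a\mid V_a^+).$$
Let $i$ be the realized mode. The outputs include the mode, so all receivers in a cell of level $i$ observe the same event about $X$. The sum in (8) therefore telescopes within these cells, and $\Xi=\sum_a\xi_a$ over the cells of level $i$.

With probability $1-o(1)$, every cell satisfies
$$\imath(Y_a\mid V_a^-)\le\nu+\tfrac1N,\qquad \xi_a\le\imath(X\mid V_a^-)-\imath(X\mid V_a^+)+\tfrac1N .\tag{9}$$
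The first inequality follows from the bound
$$\Pr\big(\imath(Y_j\mid V)>\nu+t\big)\le(L+1)q^{-t},\tag{10}$$
which holds for any $V$ by counting output values. Since $Y_a$ is a function of $X$, the second is equivalent to $\imath(X\mid V_a^+,Y_a)\le\imath(X\mid V_a^-,Y_a)+1/N$. This fails with probability at most $q^{-1/N}$, because $p(X\mid V_a^-,Y_a)/p(X\mid V_a^+,Y_a)$ has mean at most one.

In each row, find the first cell of level $i$ with $\imath(X\mid V_a^+)<\nu+3$. Call the cells before it *early*. If there is no such cell, all level-$i$ cells of the row are early. By (9), that first cell contributes at most $\nu+1$ to $\Xi$. The cells after it contribute at most $\nu+4$ in total, by telescoping.

For an early cell, let $\delta_a$ be the largest multiple of $1/N$ in $[0,1]$ that does not exceed $\max\{0,\nu-\imath(Y_a\mid V_a^+)\}$. Then (9) gives $\xi_a\le\nu\delta_a+2/N$. Hence, with probability $1-o(1)$,
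$$\Xi\le\nu\sum_{a\text{ early}}\delta_a+(2\nu+7)N .\tag{11}$$

*Step 3: heavy and light cells.* Suppose that $\delta_a>0$. The last $\nu$ coordinates of $Y_a$ then lie in the list
$$\mathcal L_a=\big\{y\in\mathbb F_q^\nu:\ \Pr\big(Y_a=(i,y)\mid V_a^+\big)\ge q^{\delta_a-\nu}\big\},$$
whose density in $\mathbb F_q^\nu$ is at most $q^{-\delta_a}$. Let $\mathcal H_a$ be the set of $t\in\mathbb F_q^d$ for which $(s,\langle s,t\rangle)\in\mathcal L_a$ for more than a fraction $2q^{-\delta_a}$ of the vectors $s$.

The usual leftover hashing calculation (cf. [13]) shows that
$$|\mathcal H_a|\le q^2 .\tag{12}$$
Indeed, suppose $\mathcal H_a$ is nonempty, and take $s$ and $t$ independent and uniform on $\mathbb F_q^d$ and $\mathcal H_a$. The pair $(s,\langle s,t\rangle)$ has collision probability at most $q^{-\nu}(1+q/|\mathcal H_a|)$. By the Cauchy–Schwarz inequality, it lies in $\mathcal L_a$ with probability at most $q^{-\delta_a}+(q^{1-\delta_a}/|\mathcal H_a|)^{1/2}$. This probability exceeds $2q^{-\delta_a}$, so $|\mathcal H_a|<q^{1+\delta_a}$.

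Call an early cell with $\delta_a>0$ *heavy* if $T_a(X)\in\mathcal H_a$, and *light* otherwise.

*Step 4: two applications of the grid lemma.* A *pattern* specifies the mode $i$, the early cells, the numbers $\delta_a$, and which cells are heavy. The number of patterns does not depend on $q$. We show that each pattern with
$$\sum_{a\text{ early}}\delta_a>(b+1)\Lambda_i\tag{13}$$
has probability $o(1)$. There are only $N$ cells of level zero, so (13) forces $i\ge1$.

Fix such a pattern. For each row $c$ that has an early cell, let $V_c$ be the variable $V_a^+$ of its last early cell. When the pattern occurs, $\imath(X\mid V_c)\ge\nu+3$. The lists $\mathcal L_a$ and $\mathcal H_a$ of the early cells in that row are functions of $V_c$. We use Lemma 1 with $\mathcal X^\circ=\mathcal X_i$ and $n\le N$, so the right side of (7) is at most $\Lambda_i$. There are two cases.

1. *More than $b\Lambda_i$ cells are heavy.* They have more than $\Lambda_i$ parents. By (E), these parents are attached to more than $\Lambda_i$ links. Assign each such link $k$ to one heavy cell whose parent is attached to it, and let $c(k)$ be the row of that cell. By (12), $f_k(X)$ lies in a list of at most $q^2$ elements of $\mathbb F_q^3$ that is determined by $V_{c(k)}$. Apply Lemma 1 to the tables $f_k$, with $\delta_k=1$ and with tests of the form $\mathcal X_i\times(\text{list})$.

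2. *At most $b\Lambda_i$ cells are heavy.* Then the numbers $\delta_a$ of the light cells sum to more than $\Lambda_i$. Condition on the tables $f_k$, which fixes the maps $T_a$. For a light cell, $(X,s_a(X))$ belongs to the test
$$\big\{(x,s):\ T_a(x)\notin\mathcal H_a,\ (s,\langle s,T_a(x)\rangle)\in\mathcal L_a\big\}.$$
This test is determined by $\mathcal L_a$, so there are at most $2^{q^\nu}$ possibilities for it. For each $x$, it accepts at most a fraction $2q^{-\delta_a}$ of the vectors $s$. Apply Lemma 1 to the tables $s_a$.

The number of applications is independent of $q$, so with probability $1-o(1)$ the tables satisfy all of them. For such tables, (11) gives
$$\Xi\le\nu(b+1)\Lambda+(2\nu+7)N$$
with probability $1-o(1)$.

Moreover, $\Xi\le\sum_{c,g}\imath(Y_{c,g}\mid V_{c,g-1})$, and by (10) the second moment of this sum is bounded independently of $q$. The exceptional event therefore adds only $o(1)$ to $\mathbb E[\Xi]$. By (4) and (8),
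$$\Sigma_{\rm sup}\le\Big(\frac{\nu(b+1)\Lambda}{N}+2\nu+7+o(1)\Big)\ln q\le e^{O(\omega)}\ln q .$$
This proves Theorem 1. ∎

## IV. A Limit on the Gain from Binning

**Theorem 2.** *There is an absolute constant $C$ such that, for every $K$-receiver DM BC and every message index set,*
$$\Sigma_{\rm bin}\le C\sqrt K\,\ln(2K)\,\Sigma_{\rm sup}.$$
*If the channel is deterministic, the same inequality holds with $\Sigma_{\rm cap}$ in place of $\Sigma_{\rm bin}$.*

The proof mixes two kinds of transmission: one message sent to its group, and independent signals sent to individual receivers. Call $r\in\mathbb R_+^K$ a *private vector* if $r_j=I(V_j;Y_j\mid Q)$ for finite auxiliaries $V_1,\dots,V_K$ that are independent given $Q$, with $X$ a random function of $(Q,V_1,\dots,V_K)$.

**Lemma 2.** *There is an absolute constant $C_0$ with the following property. Suppose that $R$ lies in the binning region, or that the channel is deterministic and $R$ is achievable. Then for every set $J$ of receivers there is a private vector with*
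$$\sum_{j\in J}r_j\ge\frac{R[J]}{C_0\ln(2K)} .$$

*Proof.* See Appendix B. ∎

*Proof of Theorem 2.* Let $R$ be as in Lemma 2. Put $D=R(\mathsf E)$ and $d_j=R[\{j\}]$, and assume that $D>0$. There is one input law with $d_j\le I(X;Y_j)$ for all $j$. This follows from (3) in the first case and from the cut-set bound in the second.

Discard every message wanted by a receiver with $d_j<D/(2K)$, keeping the numbers $d_j$ unchanged. The remaining messages, indexed by $\mathsf E'$, have total rate at least $D/2$.

Consider nonnegative vectors $x=(x_{j,S}:j\in S\in\mathsf E')$ of two types.

- *Private type:* for some private vector $r$, we have $\sum_Sx_{j,S}\le r_j$ for every $j$.
- *Type $S$, where $S\in\mathsf E'$:* we have $x_{j,S}\le d_j$ for $j\in S$, and all other entries are zero.

Let $\mathcal C$ be the convex hull of these vectors. It is closed under decreasing coordinates within the nonnegative orthant.

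Suppose that $x\in\mathcal C$ and that $R'_S\le x_{j,S}$ for all $j\in S\in\mathsf E'$. Then $R'$, extended by zeros, lies in the superposition region. To see this, let $\mathsf F$ consist of $\mathsf E$ and all singletons, ordered by inclusion. Let $Q$ select a term of the convex combination, together with that term's own time-sharing variable. In a term of private type, set $U_{\{j\}}=V_j$. In a term of type $S$, set $U_S=X$. Make all other auxiliaries constant. Every nonempty down-set $\mathsf B$ of $\mathsf W_j$ contains $\{j\}$, so the right side of (1) is at least $\sum_{S\in\mathsf B\cap\mathsf E'}x_{j,S}$.

It remains to show that the vector with entries $R_S/\alpha$ lies in the closure of $\mathcal C$, for some $\alpha=O(\sqrt K\ln(2K))$. By separation, it suffices to take nonnegative weights with $\sum_{j,S}\lambda_{j,S}R_S=1$ and to prove that
$$\sigma:=\sup_{x\in\mathcal C}\sum_{j,S}\lambda_{j,S}x_{j,S}\ge1/\alpha .$$
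We may assume that $\sigma\le1$. The vectors of type $S$ give
$$\sum_{j\in S}\lambda_{j,S}d_j\le\sigma\qquad(S\in\mathsf E').\tag{14}$$

For each receiver that wants a remaining message, put $\lambda_j=\max_S\lambda_{j,S}$ and $w_j=\sum_S\lambda_{j,S}R_S$. Then $\sum_jw_j=1$ and $w_j\le\lambda_jd_j\le1$. The receivers with $w_j\ge1/(2K)$ carry at least half of the total weight, and they satisfy
$$\frac1{2KD}\le\lambda_j\le\frac{2K}{D}.$$
Divide them into $\ell=O(\ln(2K))$ classes, in each of which $\lambda_j$ lies in an interval $[\lambda,2\lambda)$. By the Cauchy–Schwarz inequality, their values $w_j^2$ sum to at least $1/(4K)$. Hence some class $J$ satisfies
$$\frac1{4\ell K}\le\sum_{j\in J}w_j^2\le2\lambda\sum_{S\in\mathsf E'}R_S\sum_{j\in S\cap J}\lambda_{j,S}d_j\le2\lambda\sigma R[J],$$
where the last step uses (14).

Take the private vector given by Lemma 2 for $J$. Assign each $r_j$, $j\in J$, to an entry with $\lambda_{j,S}=\lambda_j$. This shows that $\lambda R[J]\le C_0\ln(2K)\,\sigma$. Therefore $\sigma^2\ge1/(8C_0\ell K\ln(2K))$, as required. ∎

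**Corollary 1.** *Over all $K$-receiver DM BCs and message index sets with $\Sigma_{\rm sup}>0$, the supremum of $\Sigma_{\rm bin}/\Sigma_{\rm sup}$ is $K^{1/2+o(1)}$ as $K\to\infty$. Over deterministic channels, the suprema of both $\Sigma_{\rm bin}/\Sigma_{\rm sup}$ and $\Sigma_{\rm cap}/\Sigma_{\rm sup}$ are $K^{1/2+o(1)}$.*

## V. Conclusion

With general message sets, binning can multiply the best sum rate of single-letter rate-splitting and superposition coding by $K^{1/2-o(1)}$. It can never multiply it by more than $O(\sqrt K\log K)$. The gain occurs on noiseless channels with disjoint groups, through codebooks that carry no message and serve only to describe interference. On deterministic channels, no other scheme has a larger worst-case exponent.

The two theorems leave a factor $\exp(O(\sqrt{\ln K\ln\ln K}))$ undetermined. The example uses very large alphabets, and the largest gain for small alphabets is not settled here.

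## Appendix A: Proof of the Grid Lemma

Let $r=q^{\nu+2}$, and consider the grid $[1{:}r]^n$. For $\mathcal D\subseteq[1{:}n]$, write $w_{-\mathcal D}$ for the coordinates of $w$ outside $\mathcal D$. A value of $w_{-c}$ specifies a *line in direction $c$*.

Split $[1{:}n]$ recursively into halves, to form a binary tree of depth $\lceil\log_2n\rceil$ whose leaves are singletons. A *flag* assigns to each node $\mathcal D$ a vector in $[1{:}r]^{[1:n]\setminus\mathcal D}$, so that the vector of a child extends that of its parent. The leaves of a flag specify one line in each direction. The two children of $\mathcal D$ add $|\mathcal D|$ coordinates between them, so there are at most $r^{n\lceil\log_2n\rceil}$ flags.

*Step 1: a property of the random maps.* A *configuration* is a nonempty set $A\subseteq\mathcal X^\circ$, with a flag for each $x\in A$, that has two properties.

1. In each direction, the flags use at most $2|A|q^{-\nu-1}$ distinct lines.
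2. For each $k$ and each line used in direction $c(k)$, one test in $\mathcal T_k$ contains $(x,\phi_k(x))$ for all $x\in A$ that use this line.

For $|A|=t$, there are at most $(q^Dr^{n\lceil\log_2n\rceil})^t$ choices of the set and its flags. Given the first property, there are at most $2^{2t|\mathcal K|/q}$ choices of the tests. For fixed choices, all the tests are passed with probability at most $(2^{|\mathcal K|}q^{-\sum_k\delta_k})^t$. By (7), the product of these three numbers, summed over $t\ge1$, is $o(1)$.

Thus with probability $1-o(1)$ there is no configuration. We now assume that $\Pr(\Omega)>1/\ln q$ and construct one, for all sufficiently large $q$.

*Step 2: sampling a grid.* Let $Z^0$ be distributed as $Z$. For $c\in[1{:}n]$ and $t\in[1{:}r]$, let $\Delta^{c,t}$ be zero on the coordinates in $V_c$ and uniform on the others. Take all these vectors independent, and set
$$Z(w)=Z^0+\sum_{c=1}^n\Delta^{c,w_c},\qquad w\in[1{:}r]^n .$$
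Each $Z(w)$ is distributed as $Z$. Write $X(w)$ for the corresponding value of $X$.

Suppose that $w'$ differs from $w$ only in coordinate $c$. Given $Z(w)$, the vector $Z(w')$ has the same value of $V_c$ and fresh uniform values elsewhere. If $Z(w)\in\Omega$, then $X(w')=X(w)$ with conditional probability at most $q^{-\nu-3}$. There are fewer than $nr$ such neighbours $w'$, and $nrq^{-\nu-3}=n/q\le1/2$.

Hence there is a realization with a set $\Theta\subseteq[1{:}r]^n$ of density at least $1/(2\ln q)$ such that $Z(w)\in\Omega$ for all $w\in\Theta$, and $X$ is injective on the intersection of $\Theta$ with each line. The test $\tau_k$ is constant along each line in direction $c(k)$.

Group the values of $X$ according to the integer part of the binary logarithm of their number of preimages in $\Theta$. There are at most $1+n\log_2r$ groups. Let $A_0$ be the group with the most preimages, and let $W$ be uniform on these preimages. They have density $q^{-o(1)}$ in the grid, and $\bar X=X(W)$ takes each value in $A_0$ with probability at most $2/|A_0|$. By injectivity on lines,
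$$H(\bar X\mid W_{-c})=H(W_c\mid W_{-c})\ge H(W)-(n-1)\ln r\ge\ln r-o(\ln q).$$
Consequently,
$$I(\bar X;W_{-c})\le\ln(|A_0|/r)+o(\ln q).\tag{15}$$

*Step 3: choosing the flags.* We use the conditional strong functional representation lemma [6, Theorem 1 and (2)]. It states that, for finite variables $(X,Y,U)$, one can represent $Y$ as a function of $(X,U,\zeta)$, where $\zeta$ is independent of $(X,U)$ and, in bits,
$$H(Y\mid U,\zeta)\le I(X;Y\mid U)+\log_2\big(I(X;Y\mid U)+1\big)+4 .$$

For each edge from a node $\mathcal D$ to a child $\mathcal D'$, apply it to $(\bar X,W_{-\mathcal D'},W_{-\mathcal D})$. Use independent variables $\zeta$ on different edges, and compose the resulting functions from the root down. This assigns a flag to each $x\in A_0$. Let $\ell_c(x)$ be its line in direction $c$.

By induction, $\bar X$ and the vectors on any path from the root have the same joint law as $\bar X$ and the corresponding vectors $W_{-\mathcal D}$. In particular, almost surely every $x\in A_0$ is the value of $X$ at a point of $\Theta$ on $\ell_c(x)$.

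All the mutual informations involved are at most $D\ln q$. The chain rule along the path to $c$, together with (15), gives
$$H(\ell_c(\bar X)\mid\text{all }\zeta)\le I(\bar X;W_{-c})+O(\ln\ln q)\le\ln(|A_0|/r)+o(\ln q).$$
Fix the variables $\zeta$ so that the almost sure properties hold and
$$\sum_cH(\ell_c(\bar X))\le n\ln(|A_0|/r)+o(\ln q).$$

Let $\pi_c$ be the law of $\ell_c(\bar X)$. A line is used by at most $r$ values of $x$, so $\pi_c\le2r/|A_0|$. The $n$ variables
$$\ln\frac{2r}{|A_0|\,\pi_c(\ell_c(\bar X))}$$
are therefore nonnegative, and their means sum to $o(\ln q)$. With probability at least $1/2$, all of them are at most $\ln q$.

Let $A$ be the set of values of $\bar X$ for which this happens. Then $|A|\ge|A_0|/4$. Each line used by $A$ has probability at least $2r/(q|A_0|)$. So in each direction $A$ uses at most $q|A_0|/(2r)\le2|A|q^{-\nu-1}$ lines.

Finally, each $x\in A$ passes the test that belongs to the line $\ell_{c(k)}(x)$, because $x$ occurs at a point of $\Theta$ on that line. Thus $A$ is a configuration, which completes the proof. ∎

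## Appendix B: Proof of Lemma 2

We first remove the dependence between two auxiliaries at a multiplicative cost. An additive bound does not suffice here, because the rates may be arbitrarily small.

**Lemma 3.** *Let $C_1=1200$. For any finite variables $(U,Z,Y)$, there is a finite variable $V$ that is independent of $Z$, forms a Markov chain $V-(U,Z)-Y$, and satisfies*
$$I(U;Y)\le C_1\big(I(V;Y)+I(U;Z)\big).$$

*Proof.* Put $I_0=I(U;Z)$, $\ell(u,z)=p(u|z)/p(u)$ and $\mu(u,y)=p(u|y)/p(u)$. Let $\mathbb E_0$ denote expectation under the product of the relevant marginals, and let $\psi(t)=t\ln t-t+1$. Then $I_0=\mathbb E_0\psi(\ell)$ and $I(U;Y)=\mathbb E_0\psi(\mu)$.

We use the variational bound $I(V;Y)\ge\mathbb EF-\mathbb E_0[e^F-1]$, valid for bounded functions $F(v,y)$ [14]. For $|f|\le1$ and $0\le t\le1$, it implies
$$I(V;Y)\ge t(\mathbb Ef-\mathbb E_0f)-t^2\,\mathbb E_0f^2 .\tag{16}$$

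Take $f=\min\{\mu-1,1\}$, and put
$$\Delta=\mathbb Ef(U,Y)-\mathbb E_0f=\mathbb E_0[(\mu-1)f].$$
Then $\mathbb E_0f^2\le\Delta$ and $\Pr(\mu>2)\le2\Delta$. Since $\psi(t)\le(t-1)^2$ for all $t\ge0$, and $\psi(t)\le t\ln t$ for $t\ge1$,
$$I(U;Y)\le\Delta+\mathbb E[\ln\mu;\ \mu>2].\tag{17}$$
We bound the two terms with two candidates for $V$.

*First candidate.* Let $U^\circ=U$ if $\ell(U,Z)\le2$, and otherwise let $U^\circ$ be a fresh sample from $p(u)$. The second case has probability at most $6I_0$, because $\psi(t)\ge t/6$ for $t\ge2$. The conditional law of $U^\circ$ satisfies $p^\circ(u|z)\le3p(u)$.

Let $V_1=U^\circ$ with probability $1/3$. Otherwise, draw $V_1$ from $(3p(\cdot)-p^\circ(\cdot|Z))/2$. Then $V_1$ has law $p(u)$ and is independent of $Z$.

Let $\tilde U$ and $\tilde U^\circ$ be drawn from $p(\cdot|Z)$ and $p^\circ(\cdot|Z)$, independently of $Y$ given $Z$. They can be coupled so that they differ with probability at most $6I_0$. Thus
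$$\begin{aligned}\mathbb Ef(V_1,Y)-\mathbb E_0f&=\tfrac13\big(\mathbb Ef(U^\circ,Y)-\mathbb Ef(\tilde U^\circ,Y)\big)\\&\ge\tfrac13\big(\mathbb Ef(U,Y)-\mathbb Ef(\tilde U,Y)-24I_0\big).\end{aligned}$$
By data processing, $I(\tilde U;Y)\le I_0$. So (16) with $t=1/2$ gives $\mathbb Ef(\tilde U,Y)-\mathbb E_0f\le2I_0+\Delta/2$. The last display is therefore at least $\Delta/6-9I_0$. Applying (16) to $V_1$ with $t=1/12$ yields
$$\Delta\le144\big(I(V_1;Y)+I_0\big).\tag{18}$$

*Second candidate.* We use the exponential representation of [6]. Let $(E_u)$ be independent exponential variables with rates $p(u)$, independent of $Z$. Let $U$ minimize $E_u/\ell(u,Z)$, and generate $Y$ from $(U,Z)$. This reproduces the given joint law. The minimum $T$ is a unit exponential variable independent of $(U,Z,Y)$.

Let $V_2$ be the map from $z$ to the minimizer. It takes finitely many values, it is independent of $Z$, and $I(V_2;Y)=I(E;Y)$. Take
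$$F(E,y)=\ln\Big(1+\sum_{u:\,\mu(u,y)>2}\frac{\mu(u,y)}{(1+E_u)^2}\Big).$$
Since $\mathbb E(1+E_u)^{-2}\le p(u)$, we have $\mathbb E_0[e^F-1]\le\Pr(\mu>2)$. Keep only the term $u=U$ in $F$, use $E_U=T\ell$, and apply Jensen's inequality to $T$. This gives
$$\mathbb EF\ge\mathbb E[\ln\mu-2\ln(1+\ell);\ \mu>2].$$
For $t>0$ we have $\ln3-\ln(1+1/t)\ge1-1/t$, which says that $t\ln\frac{1+t}3\le\psi(t)$. Hence the positive part of $\ln\frac{1+\ell}3$ has mean at most $I_0$. It follows that
$$\begin{aligned}I(V_2;Y)&\ge\mathbb E[\ln\mu;\ \mu>2]-(1+2\ln3)\Pr(\mu>2)-2I_0\\&\ge\mathbb E[\ln\mu;\ \mu>2]-7\Delta-2I_0 .\end{aligned}$$

Combining this with (17) and (18) gives
$$I(U;Y)\le I(V_2;Y)+1152\,I(V_1;Y)+1154\,I_0 .$$
The better of the two candidates proves the lemma. ∎

*Proof of Lemma 2.* First suppose that $R$ lies in the binning region. Let $v$ be the supremum of $\sum_{j\in J}r_j$ over private vectors.

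*A submodular function.* For an up-set $\mathsf G$, put $\kappa(\mathsf G)=\tilde R(\mathsf G)-\gamma(\mathsf G)$. This is $H(U_{\mathsf G})$ plus a modular function, so it is submodular. Also $\kappa(\emptyset)=0$, and (2) gives $\kappa(\mathsf W_J)\ge R[J]$.

For $\mathsf B=\mathsf W_j\setminus\mathsf G$, constraint (3) and the chain rule give
$$\tilde R(\mathsf B)\le\sum_{S\in\mathsf B}H(U_S\mid U_{>S})-H(U_{\mathsf B}\mid Y_j,U_{\mathsf G}).$$
Therefore
$$\kappa(\mathsf G\cup\mathsf W_j)-\kappa(\mathsf G)\le I(U_{\mathsf B};Y_j\mid U_{\mathsf G}).\tag{19}$$

For $j\in J$ and $P\subseteq J\setminus\{j\}$, let $\varphi_j(P)$ be the maximum of the left side of (19) over up-sets $\mathsf G\supseteq\mathsf W_P$. Then $0\le\varphi_j(P)\le I(X;Y_j)\le v$.

*Serving a subset of the receivers.* We claim that, for $P\subseteq P'\subseteq J$,
$$v\ge\sum_{j\in P'\setminus P}\Big[\big(1+\tfrac1{C_1}\big)\varphi_j(P'\setminus\{j\})-\varphi_j(P)\Big].\tag{20}$$

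We may assume that $P'\ne P$. For $j\in P'\setminus P$, choose an up-set $\mathsf G_j$ attaining $\beta_j:=\varphi_j(P'\setminus\{j\})$. By submodularity, we may intersect it with $\mathsf W_{P'}$. Then $\beta_j=\kappa(\mathsf W_{P'})-\kappa(\mathsf G_j)$.

Put $\mathsf B_j=\mathsf W_{P'}\setminus\mathsf G_j$. Each member of $\mathsf B_j$ meets $P'$ in $j$ alone, so these collections are disjoint. The up-set $\mathsf G_0=\bigcap_j\mathsf G_j$ contains $\mathsf W_P$ and satisfies $\mathsf W_j\setminus\mathsf G_0=\mathsf B_j$.

Let $Q=U_{\mathsf G_0}$ and $\alpha_j=\kappa(\mathsf G_0\cup\mathsf W_j)-\kappa(\mathsf G_0)$. By the definitions and (19),
$$\alpha_j\le\varphi_j(P),\qquad \alpha_j\le I(U_{\mathsf B_j};Y_j\mid Q),$$
$$0\le\alpha_j-\beta_j=I\big(U_{\mathsf B_j};(U_{\mathsf B_{j'}})_{j'\ne j}\mid Q\big).$$

For each value of $Q$, apply Lemma 3 with $U=U_{\mathsf B_j}$, $Z=(U_{\mathsf B_{j'}})_{j'<j}$ and $Y=Y_j$. Generate each resulting $V_j$ from $(Q,U,Z)$ with fresh randomness. Given $Q$, the variable $V_j$ is independent of $Z$, and all the earlier variables $V_{j'}$ are generated from $Z$. So the $V_j$ are independent given $Q$. With constant auxiliaries for the other receivers, they define a private vector with
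$$r_j\ge\alpha_j/C_1-(\alpha_j-\beta_j)\ge(1+1/C_1)\beta_j-\varphi_j(P).$$
This proves (20).

*Averaging.* Give the receivers in $J$ independent uniform times in $[0,1]$. Let $P_t$ be the set of those whose time is at most $t$, and put
$$g(t)=\sum_{j\in J}\mathbb E\,\varphi_j(P_t\setminus\{j\})\le Kv .$$
Adding the sets $\mathsf W_j$ in order of time shows that $R[J]\le\kappa(\mathsf W_J)\le\int_0^1g(t)\,dt$. Averaging (20) gives, for $t<t'$,
$$v\ge(t'-t)\big[(1+1/C_1)g(t')-g(t)\big].$$

Let $g^*=\sup_{0<t\le1}tg(t)$, which is finite. Take $t=\frac{2C_1+1}{2C_1+2}\,t'$, and then take the supremum over $t'$. We obtain
$$\Big(1+\frac1{C_1}\Big)g^*\le\Big(1+\frac1{2C_1+1}\Big)g^*+(2C_1+2)v,$$
so $g^*\le2C_1(2C_1+1)v$. Splitting the integral at $1/K$ gives $R[J]\le v+g^*\ln K$. This proves the lemma for the binning region.

Finally, let the channel be deterministic and let $R$ be achievable. By the cut-set bound, $R[J]\le H(Y_J)$ for some input law. Consider private messages for the receivers in $J$, with
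$$U_{\{j\}}=Y_j,\qquad \tilde R_{\{j\}}=H(Y_j),\qquad \hat R_{\{j\}}=H\big(Y_j\mid (Y_{j'})_{j'\in J,\,j'<j}\big),$$
and let $X$ be a fixed preimage of $Y_J$. These choices satisfy (2) and (3), and their sum rate is $H(Y_J)$. Applying the case just proved to this message set completes the proof. ∎
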